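# A Simpler Proof that Localized Topological Features Distinguish Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistence diagrams of node neighborhoods supply graph neural networks with structure that message passing misses. Yan et al. (2025) proved that these diagrams separate all but an $o(n^{-1/2})$ fraction of the pairs of sparse regular graphs on $n$ nodes. Their argument needs the configuration model, the asymptotic enumeration of regular graphs, tail estimates at three scales, and a cited anti-concentration lemma. We replace these tools by one elementary inequality. In a random graph with given degrees, the point probabilities of the number of edges inside a small set are at most four times those of a Poisson variable. The resulting proof is self-contained. It also allows one graph to be arbitrary, covers degrees up to $n^{o(1)}$, and lowers the failure probability to $n^{-1+o(1)}$.

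**Keywords:** Extended Persistent Homology, Expressive Power, Random Regular Graphs, Switchings

## 1 Introduction

Regular graphs are a standard test for graph representations. Without node attributes, a message-passing network returns the same output on all $r$-regular graphs with $n$ nodes (Xu et al., 2019). Yan et al. (2025) address this by attaching to each node the extended persistence diagram (EPD) of its neighborhood, filtered by shortest path distance.

Their main guarantee, Theorem 4 of that paper, is the following. Fix $\epsilon>0$ and let $3\le r<(2\log 2n)^{1/2}$. Then an EPD of radius

$$K=\left\lfloor\Big(\frac12+\epsilon\Big)\frac{\log 2n}{\log (r-1)}\right\rfloor \tag{1}$$

distinguishes a $1-o(n^{-1/2})$ fraction of the pairs of $r$-regular graphs on $n$ nodes. We give a simpler proof of this theorem. Their other three theorems compare EPDs with Weisfeiler–Lehman tests and are not treated here.

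**Cut sizes.** The earlier proof tracks the number of nodes at each distance from the root. We track the number of edges leaving each ball around the root. Once the earlier levels are exposed, this number is an affine function of the number of edges inside the current level.

**One inequality, used twice.** Two facts are needed: balls grow quickly, and a large cut is unlikely to have any prescribed size. Both concern the number of edges inside a set. The first is a tail bound and the second is a bound on point probabilities, so a pointwise comparison with the Poisson law gives both.

Our contributions are the following.

- We derive the theorem from one double count in uniformly random simple graphs, without citing any result on random graphs.
- The same argument proves more. The diagram at any prescribed node of any prescribed graph occurs nowhere in a random $r$-regular graph, except with probability at most $n^{-1+o(1)}$, whenever $3\le r\le n^{o(1)}$.

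**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the theorem and proves the two lemmas behind it, and Section 5 concludes. Appendix A deduces the theorem from the lemmas. Appendix B covers variants of the diagram.

## 2 Related Works

### 2.1 Distinguishing random regular graphs

Bollobás (1982) showed that the nodes of almost every $r$-regular graph are identified by initial segments of their distance sequences. We keep his overall plan, which is to grow a ball beyond $\sqrt n$ nodes and then gain a small factor in probability at each further level.

Results of this kind entered graph learning through distance encodings (Li et al., 2020), $K$-hop message passing (Feng et al., 2022), and subgraph networks (Yan et al., 2023). The proof of Yan et al. (2025) adapts those of Bollobás and Feng et al. These arguments are the closest to ours. They work in the configuration model, and the transfer to simple graphs is the source of the restriction $r=O(\sqrt{\log n})$.

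Mossel and Sun (2015) locate the radius at which the rooted neighborhoods of a random regular graph become non-isomorphic. Isaev et al. (2026) show that, for large degree, color refinement from any nontrivial coloring separates all nodes within about twice the diameter. Neither statement gives the result for diagrams of radius $K$.

### 2.2 Switchings

Comparing classes of graphs by exchanging edges is the switching method (McKay, 1981). Its use for Poisson approximation is well established (McKay et al., 2004). Gao et al. (2010) apply it to induced subgraphs, and Isaev et al. (2026) apply it to anti-concentration in the uniform model. Our Lemma 3 is an elementary instance of this method. Deducing expansion from a union bound over small dense sets is also standard (Hoory et al., 2006, Section 4.6). What we add is a choice of statistic and a form of the estimate for which one count is enough.

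## 3 Preliminaries

### 3.1 Graphs and Levels

All graphs are finite and simple. As in the proof of Yan et al. (2025), regular graphs are counted on the labelled node set $\{1,\dots,n\}$, with $rn$ even. We write $e(S)$ for the number of edges with both ends in $S$, and $\mathrm e$ for Euler's number.

Given a root, the *level* of a node is its distance from the root. The ball $B_j$ consists of the nodes of level at most $j$. The *cut size* $c_j$ is the number of edges leaving $B_j$. All these edges join level $j$ to level $j+1$.

### 3.2 Extended Persistent Homology

Let $v$ be a root in $G$, and let $X$ be the subgraph induced by $B_K$. The filter value of a node is its level. An edge takes the larger value of its ends in the ascending filtration, and the smaller value in the descending filtration. Yan et al. also use a *shifted* convention, in which an edge inside level $j$ has ascending value $j+\frac12$ and descending value $j-\frac12$. Our proof covers both conventions.

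Let $X_h$ be the subgraph with ascending values at most $h$, and $X^h$ the subgraph with descending values at least $h$. Over a field, the extended persistence module (Cohen-Steiner et al., 2009) is

$$0\to\cdots\to H_p(X_h)\to\cdots\to H_p(X)\to\cdots\to H_p(X,X^h)\to\cdots\to0,\qquad p=0,1,$$

where $h$ first increases and then decreases. The diagram $D^K_{v,G}$ lists the interval summands of this module as birth–death points. We use only that the dimension of each space equals the number of intervals covering its position.

## 4 Distinguishing Regular Graphs with Extended Persistent Homology

Section 4.1 extracts the cut sizes from the diagram and states the theorem. Section 4.2 proves the Poisson bound, and Section 4.3 compares the argument with the earlier one.

### 4.1 Cut sizes encoded by EPDs

Yan et al. (2025, Section 4.1) list the cut sizes among the quantities that an EPD encodes. We include a direct proof.

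**Lemma 1.** *The diagram $D^K_{v,G}$ determines $c_0,\dots,c_{K-1}$.*

**Proof.** Take $j<K$ and $h=j+\frac12$. In either convention, $X_h$ is the subgraph induced by $B_j$, and $X^h$ is the subgraph induced by the other nodes of $X$. Together they omit exactly the $c_j$ edges of the cut. Their Euler characteristics therefore satisfy

$$c_j=\chi(X_h)+\chi(X^h)-\chi(X)=\chi(X_h)-\chi(X,X^h). \tag{2}$$

The last two terms are alternating sums of dimensions of spaces in the module, so the diagram determines them. ∎

The theorem thus reduces to showing that no sequence of cut sizes is likely. Appendix A does this and obtains the following.

**Theorem 2.** *Fix $\epsilon>0$, let $3\le r\le n^{o(1)}$, and define $K$ by (1). Let $v$ be any node of any graph $G$, and let $G'$ be a uniformly random $r$-regular graph on $n$ nodes. For each node $w$ of $G'$,*

$$\mathbb P\big(D^K_{w,G'}=D^K_{v,G}\big)\le n^{-2+o(1)},$$

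*uniformly in $G$, $v$ and $w$. Hence, with probability at least $1-n^{-1+o(1)}$, no node of $G'$ has the diagram $D^K_{v,G}$.*

Averaging over all $r$-regular graphs $G$ gives Theorem 4 of Yan et al. (2025), because $(2\log 2n)^{1/2}=n^{o(1)}$ and $n^{-1+o(1)}=o(n^{-1/2})$. The first bound also gives their estimate $o(n^{-3/2})$ for two prescribed roots.

### 4.2 A pointwise Poisson bound

**Lemma 3.** *Choose a graph uniformly among those with a given realizable degree sequence, with all degrees at most $r$. Let $S$ be a fixed node set with degree sum $t\ge1$, and suppose that its complement has degree sum $m\ge 20r^2t^{3/2}$. Then for some $\lambda$ with $t^2/(2m)\le\lambda\le t^2/m$, the probabilities $p_x=\mathbb P(e(S)=x)$ satisfy*

$$p_x\le 4\,\mathrm e^{-\lambda}\frac{\lambda^x}{x!}\qquad\text{for all integers }x\ge0 .$$

*In particular,*

$$\text{(a)}\quad p_x\le4\Big(\frac{\mathrm e\,t^2}{mx}\Big)^x\quad(x\ge1),\qquad\qquad\text{(b)}\quad p_x\le\frac{6\sqrt m}{t}\quad(x\ge0).$$

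**Proof.**

**The double count.** A *switch* is an ordered tuple $(a,b,a',b')$ with $a,b\in S$ and $a',b'\notin S$, such that $ab,a'b'$ are edges and $aa',bb'$ are not. Replacing $ab,a'b'$ by $aa',bb'$ preserves all degrees and lowers $e(S)$ by one.

A graph with $e(S)=x+1$ has $2(x+1)$ choices of the ordered edge $(a,b)$, and between $m-t$ and $m$ choices of the ordered edge $(a',b')$. Given $(a,b)$, at most $2r^2$ of the latter have $a'$ adjacent to $a$ or $b'$ adjacent to $b$.

To undo a switch in a graph with $e(S)=x$, we choose $aa'$ and then $bb'$ among the $t-2x$ edges leaving $S$. We must exclude the cases where $b$ equals or is adjacent to $a$, or $b'$ equals or is adjacent to $a'$. This forbids at most $r$ nodes on each side, and so at most $2r^2$ choices of $bb'$. The number of ways is therefore at most $t^2$, and at least $(t-2x)(t-2x-2r^2)\ge t^2-(4x+2r^2)t$.

Counting the switches between the two classes from both sides gives

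$$2(x+1)(m-t-2r^2)\,p_{x+1}\le t^2p_x,\qquad 2(x+1)m\,p_{x+1}\ge t^2\Big(1-\frac{4x+2r^2}{t}\Big)p_x. \tag{3}$$

**Comparison with the Poisson law.** Set

$$\lambda=\frac{t^2}{2(m-t-2r^2)},\qquad u_x=\frac{x!\,p_x}{\lambda^x},\qquad \eta=\frac{8\lambda+2r^2}{t}+\frac{t+2r^2}{m}.$$

Since $t+2r^2\le m/2$, the number $\lambda$ lies in the stated range. By (3), the sequence $u_x$ is nonincreasing, and $u_{x+1}\ge(1-\eta)u_x$ for $x\le2\lambda$. The hypothesis on $m$ gives

$$\lambda\eta\le\frac{9t^3}{m^2}+\frac{2r^2t}{m}+\frac{2r^2t^2}{m^2}\le\frac9{400}+\frac1{10}+\frac1{200}<\frac14 .$$

Thus $u_x\ge(1-x\eta)u_0\ge u_0/2$ for $x\le2\lambda$. By Markov's inequality, the Poisson law with mean $\lambda$ has at least half its mass on $[0,2\lambda]$. Therefore

$$1\ge\sum_{x\le2\lambda}p_x\ge\frac{u_0}{2}\sum_{x\le2\lambda}\frac{\lambda^x}{x!}\ge\frac{u_0\,\mathrm e^{\lambda}}4 .$$

So $u_x\le u_0\le4\mathrm e^{-\lambda}$ for every $x$, which is the main claim.

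Part (a) follows from $x!\ge(x/\mathrm e)^x$. Part (b) follows because Poisson point probabilities are at most $\lambda^{-1/2}$. This is trivial for $\lambda<1$. For $\lambda\ge1$, the largest occurs at $\lfloor\lambda\rfloor$ and is at most $(2\pi\lfloor\lambda\rfloor)^{-1/2}$ by Stirling's bound. ∎

### 4.3 Comparison with the earlier proof

The table shows what replaces each part of the proof in Appendix C of Yan et al. (2025).

| Task | Earlier proof | This proof |
|---|---|---|
| Sampling simple graphs | Configuration model and the enumeration formula of Bollobás (1980) | Uniform simple graphs throughout |
| Exploration | Two roots, with two exposure procedures | One root, one level at a time |
| Growth of balls | Separate estimates after $n^{1/6}$, $n^{6/13}$ and $n^{2/3}$ edges | One union bound using Lemma 3(a) |
| Anti-concentration | A cited lemma on the number of nodes hit by random edges | Lemma 3(b) |

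## 5 Conclusion

Localized EPDs separate regular graphs because they record the cut sizes around the root, and no sequence of cut sizes is likely. One switching count supplies both estimates needed to prove this. The argument applies to any feature that determines the cut sizes, including the PI+ encoding of Yan et al. (2025). It does not reprove the results of Bollobás (1982) and Feng et al. (2022) for features that record only the number of nodes in each level.

## Appendix A. Proof of Theorem 2

For convenience, here is the statement again.

**Theorem 2.** *Fix $\epsilon>0$, let $3\le r\le n^{o(1)}$, and define $K$ by (1). For any rooted graph $(G,v)$ and any node $w$ of a uniformly random $r$-regular graph $G'$ on $n$ nodes, $\mathbb P(D^K_{w,G'}=D^K_{v,G})\le n^{-2+o(1)}$, uniformly in $G,v,w$. Hence, with probability at least $1-n^{-1+o(1)}$, no node of $G'$ has the diagram $D^K_{v,G}$.*

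**Proof.** Let $B_j$ and $c_j$ refer to $(G',w)$, and let $\gamma_j$ be the cut sizes of $(G,v)$. By Lemma 1, it suffices to show that

$$\mathbb P(c_j=\gamma_j\text{ for all }j<K)\le n^{-2+o(1)}. \tag{4}$$

Decreasing $\epsilon$ only enlarges this event, so assume $\epsilon\le1/10$. Throughout, $n$ is sufficiently large. Put

$$q=r-1,\qquad M=\lceil6/\epsilon\rceil,\qquad J=\{K-M,\dots,K-1\}.$$

Since $q=n^{o(1)}$, we have $K>M$ and $q^j=n^{1/2+\epsilon+o(1)}$ for $j\in J$. Also,

$$|B_K|\le1+r(1+q+\dots+q^{K-1})\le3q^K\le5n^{0.6}.$$

Both applications of Lemma 3 below have $1\le t\le5rn^{0.6}$ and $rn/2\le m\le rn$. Its hypothesis then holds, because $20r^2t^{3/2}\le n^{0.9+o(1)}$.

**Case 1: $\gamma_j<n^{(1+\epsilon)/2}$ for some $j\in J$.** We show that so small a cut requires a dense set containing $w$, and that such a set is unlikely.

Let $\delta=\epsilon/4$. Call $S$ *dense* if $w\in S$, $|S|\le5n^{0.6}$ and $e(S)>(1+\delta)|S|$. A dense set with $s$ nodes has $s+k$ edges for some integer $k>\delta s$. Apply Lemma 3(a) with $t=rs$ and $m=r(n-s)$. The expected number of dense sets with given $s$ and $k$ is at most

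$$\binom{n-1}{s-1}\,4\Big(\frac{2\mathrm e rs}{n}\Big)^{s+k}\le\frac{4s}{n}\Big(\frac{\mathrm e n}{s}\Big)^s\Big(\frac{2\mathrm e rs}{n}\Big)^{s+k}\le\frac{4s}{n}\Big(\frac{As}{n}\Big)^k\le\frac{8As^2}{n^2}\,2^{-k}.$$

Here $A=(2\mathrm e^2r)^{1+1/\delta}=n^{o(1)}$, and the last step uses $As/n\le1/2$. Summing over $s<k/\delta$ and $k\ge1$, a dense set exists with probability at most

$$\frac{8A}{n^2}\sum_{k\ge1}(k/\delta)^3\,2^{-k}=n^{-2+o(1)}.$$

Suppose that no set is dense. For $j<K$, the degree sum of $B_j$ satisfies

$$r|B_j|=2e(B_j)+c_j\le e(B_j)+e(B_{j+1})\le(1+\delta)\big(|B_j|+|B_{j+1}|\big).$$

It follows that

$$\frac{|B_{j+1}|}{|B_j|}\ge q-\delta r\ge q\Big(1-\frac{3\delta}2\Big)\ge q^{1-3\delta},$$

where we used $r\le3q/2$, and $1-y/2\ge2^{-y}\ge q^{-y}$ for $0\le y\le1$. The same degree sum gives $c_j\ge(r-2-2\delta)|B_j|\ge|B_j|/2$. Since $(1-3\delta)(\frac12+\epsilon)\ge\frac12+0.55\epsilon$, every $j\in J$ has

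$$c_j\ge\tfrac12q^{(1-3\delta)j}\ge n^{(1+\epsilon)/2}.$$

The event in (4) therefore forces a dense set, which proves (4) in this case.

**Case 2: $\gamma_j\ge n^{(1+\epsilon)/2}$ for all $j\in J$.** Fix $j\in J$ and condition on the set $E_j$ of edges with an end in $B_{j-1}$. This set determines $B_0,\dots,B_j$ and $c_0,\dots,c_{j-1}$.

The remaining edges form a graph on the nodes outside $B_{j-1}$. In it, each node has degree $r$ minus its degree in $E_j$. Conversely, adding any simple graph with these degrees to $E_j$ gives a simple $r$-regular graph with the same $E_j$. The remaining graph is thus uniform given its degrees.

Let $S=B_j\setminus B_{j-1}$, and let $t$ be its degree sum in the remaining graph. The complement of $S$ in that graph has degree sum $m=r(n-|B_j|)$, and

$$c_j=t-2e(S).$$

If $t<\gamma_j$, then $c_j=\gamma_j$ is impossible. Otherwise $t\ge n^{(1+\epsilon)/2}$, and $c_j=\gamma_j$ prescribes the value of $e(S)$, so Lemma 3(b) applies. Either way,

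$$\mathbb P(c_j=\gamma_j\mid E_j)\le\frac{6\sqrt{rn}}{n^{(1+\epsilon)/2}}\le n^{-\epsilon/3}.$$

Because $E_j$ determines all earlier cut sizes, these bounds multiply over the $M$ levels in $J$. The probability in (4) is at most $n^{-M\epsilon/3}\le n^{-2}$.

This proves (4) in both cases, with bounds that do not depend on $G$, $v$ or $w$. A union bound over the $n$ choices of $w$ gives the last assertion of the theorem. ∎

## Appendix B. Discussion on the choice of diagram

Implementations may keep only part of an EPD. Two common reductions still determine the cut sizes, so (4) applies to them as well.

**Loops only.** Take an $r$-regular graph with the shifted convention. Let $\ell(h)$ count the loops born at ascending value $h$, and let $n_j$ count the nodes of level $j$. Nonempty sublevel sets are connected. Hence $\ell(j)=c_{j-1}-n_j$, and $\ell(j+\frac12)$ is the number of edges inside level $j$. Summing degrees over that level gives

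$$c_0=r,\qquad c_j=(r-1)c_{j-1}-r\,\ell(j)-2\,\ell(j+\tfrac12)\quad(1\le j<K).$$

So the birth times of the loops suffice to compare two $r$-regular graphs.

**Points without labels.** Suppose that the diagram is stored as a multiset of points $(b,d)$, with no record of dimension or type. Then $c_j$ is the number of points whose coordinates lie strictly on opposite sides of $h=j+\frac12$.

To see this, note that $X_h$ and $X^h$ partition the nodes. The map $H_p(X_h)\to H_p(X,X^h)$ is therefore onto for $p=0$ and injective for $p=1$. Thus (2) counts the intervals that cover exactly one of these two positions, and every point with coordinates strictly on opposite sides of $h$ gives such an interval.

Conversely, an interval covering only the first position is the unique $0$-dimensional one. Its coordinates are integers, so $b<h<d$. An interval covering only the second position has $d<h\le b$. Here $b\ne h$, since an ascending birth at $h$ would cover the first position, and descending births occur only when a node enters.
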